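\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[a4paper]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathbf{1}}

\title{Imperfect Standards and Dilation: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagnostic test that has been evaluated only against an imperfect reference
can be a dilation: whichever result it returns, the prior probability of
infection remains a possible posterior. \citet{ziegler} characterizes this
situation by an inequality for the sensitivity of the reference. I prove the
characterization in a few lines. Necessity holds because a positive reference
result implies infection, and sufficiency follows from one explicit
distribution. The argument needs no copula theory, no computation of an
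identified set, and no case distinctions. The same construction recovers the
sharp bounds on predictive values and extends to references with false
positives.
\end{abstract}

\section{Introduction}

The accuracy of a new diagnostic test is usually measured by comparing its
results with those of an established test. If the established test misses some
infections, the comparison does not reveal how the new test performs on the
missed cases. Several joint distributions of health status and test results
then fit the data, and each result of the new test leads to a set of posterior
probabilities. When both sets contain the prior, the test is called a
\emph{dilation}, after \citet{sw}.

The main result of \citet[Expression (3), with Corollaries 2 and 4]{ziegler}
determines when this happens for an established test with known sensitivity and
no false positives. Rearranged, it says that the new test is a dilation if and
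only if, for each of its two results,
\[
\boxed{\begin{gathered}
\text{share of positive established tests among people with that result}\\
\leq\\
\text{prevalence among all tested people.}
\end{gathered}}
\]

I know of two earlier routes to this result. \citeauthor{ziegler} obtains
extremal trivariate distributions from \citet[Theorem 3.10]{joe}, derives sharp
bounds on each predictive value in four cases, and compares the endpoints with
the prior. \citet{oz}, who also allow false positives, show that dilation
depends on whether the data are consistent with independence of the new test
and health status. They apply this criterion to the sharp identified set for
sensitivity and specificity, which \citet[Proposition 1]{obradovic} builds from
Fr\'echet--Hoeffding bounds, and reduce it to two inequalities under a
full-support assumption.\footnote{This description rests on the main text of
\citet{oz}. I have not seen their appendix of proofs.} Both routes condition on
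the \emph{established} test, compute a whole identified set, and then ask
whether one particular point lies in it.

The proof in this paper omits that computation. I condition on the \emph{new}
test and write down a single distribution under which the posterior equals the
prior. The boxed inequalities say exactly that this distribution has no false
positives. No lemma or outside result is used, and empty cells in the data need
no separate treatment.

The ingredients are familiar. The link between dilation and independence goes
back to \citet[Theorem 2.1]{sw} and is made exact for diagnostic tests by
\citet[Proposition 2]{oz}. Bounding an infection rate from below by the yield
of a perfectly specific test is a step in \citet{mm}. Generating two binary
variables from one uniform variable is the textbook monotone coupling
\citep{lindvall}. My contribution is the observation that these suffice. The
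complete proof is that of Proposition~\ref{prop:main}; nothing after it is
needed for the characterization.

\section{Main Analysis}

The variables $x,y,z\in\{0,1\}$ record health status, the result of the
established test, and the result of the new test. The value $1$ stands for
infected or positive. The characterization concerns the people who took the new
test, so all probabilities refer to this group and I suppress
\citeauthor{ziegler}'s conditioning event $t=1$.

The researcher knows the distribution $P(y,z)$ and the sensitivity $\sigma$ of
the established test. For $j\in\{0,1\}$, write
\begin{align*}
\gamma&:=P(y=1) &&\ldots\text{ yield of the established test,}\\
\zeta_j&:=P(z=j) &&\ldots\text{ frequency of result $j$, with }\zeta:=\zeta_1,\\
\gamma_j&:=P(y=1\mid z=j) &&\ldots\text{ yield of the established test given result $j$.}
\end{align*}

\begin{assumption}[Non-trivial data]\label{a:data}
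$0<\gamma<\sigma\leq1$ and $0<\zeta<1$.
\end{assumption}

These are \citeauthor{ziegler}'s standing restrictions, with $\zeta<1$ implicit
in his definition of the negative predictive value. Call a distribution
$Q(x,y,z)$ \emph{admissible} if its $(y,z)$-marginal is $P$ and it satisfies the
next two assumptions.

\begin{assumption}[No false positives]\label{a:fp}
$Q(x=0,y=1)=0$.
\end{assumption}

\begin{assumption}[Known sensitivity]\label{a:sens}
$Q(y=1\mid x=1)=\sigma$.
\end{assumption}

The admissible distributions are exactly those that \citeauthor{ziegler}'s
model allows for the tested group.\footnote{For the whole population he assumes
a prevalence in $(0,1)$, no false positives, a weakly higher prevalence among
the tested than the untested, and sensitivity $\sigma$ both overall and among
the tested. The second and fourth of these give Assumptions~\ref{a:fp}
and~\ref{a:sens}. Conversely, take an admissible $Q$, and give untested people
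$z=0$ and the distribution $Q(x,y)$. All four assumptions then hold, whatever
the share of tested people.} Under Assumption~\ref{a:fp} the sensitivity equals
$\gamma/Q(x=1)$, so Assumption~\ref{a:sens} is equivalent to
\[
Q(x=1)=\chi:=\gamma/\sigma .
\]
Thus the prior is $\chi$. The possible posteriors after result $j$ form the set
\[
V_j:=\{Q(x=1\mid z=j): Q\text{ admissible}\},
\]
and the new test is a \emph{dilation} if $\chi\in V_0\cap V_1$.

\subsection{The characterization}

\begin{proposition}[Dilation; \citealp{ziegler}]\label{prop:main}
Under Assumptions~\ref{a:data}--\ref{a:sens}, each of the statements
$\chi\in V_0$ and $\chi\in V_1$ is equivalent to
\begin{equation}\label{eq:simple}
\gamma_0\leq\chi\quad\text{and}\quad\gamma_1\leq\chi .
\end{equation}
Hence, reading a fraction with denominator zero as $+\infty$, the new test is a
dilation if and only if
\begin{equation}\label{eq:ziegler}
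\sigma\leq\min\left\{\frac{\gamma\zeta}{P(y=1,z=1)},\
\frac{\gamma(1-\zeta)}{P(y=1,z=0)}\right\}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose one posterior equals $\chi$ under an admissible $Q$. The two posteriors
average to $\chi$ with positive weights, so both equal $\chi$. Since $y=1$
implies $x=1$, we get $\gamma_j\leq Q(x=1\mid z=j)=\chi$ for both $j$.

Conversely, suppose \eqref{eq:simple} holds. Draw $z$ from its observed
distribution, draw $u$ uniformly from $[0,1]$ independently of $z$, and set
\begin{equation}\label{eq:coupling}
y=\ind\{u\leq\gamma_z\},\qquad x=\ind\{u\leq\chi\}.
\end{equation}
Then $(y,z)$ has distribution $P$, we have $y\leq x$ by \eqref{eq:simple}, and
the prevalence is $\chi$. So this distribution is admissible. As $x$ is
independent of $z$, both posteriors equal $\chi$.

Finally, \eqref{eq:ziegler} is \eqref{eq:simple} solved for $\sigma$, because
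$\chi=\gamma/\sigma$ and $\gamma_j=P(y=1,z=j)/\zeta_j$.
\end{proof}

The practical rule in \citet[Expression (4)]{ziegler} follows at once.

\begin{corollary}[Minimum standards]
Suppose Assumptions~\ref{a:data}--\ref{a:sens} hold and the apparent
sensitivity $\Sigma:=P(z=1\mid y=1)$ exceeds a threshold $\underline\Sigma$. If
$\zeta\leq\sigma\underline\Sigma$, then the new test is not a dilation.
\end{corollary}

\begin{proof}
Since $\zeta<\sigma\Sigma$, we have
$\gamma_1=\gamma\Sigma/\zeta>\gamma/\sigma=\chi$.
\end{proof}

\subsection{Predictive values}

The sharp bounds on which the original proof rests were not used above. They
are of interest in their own right, and the same construction delivers them.

\begin{proposition}[PPV and NPV; \citealp{ziegler}]\label{prop:bounds}
Under Assumptions~\ref{a:data}--\ref{a:sens}, $(v_0,v_1)$ is the pair of
posteriors of an admissible distribution if and only if
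\begin{equation}\label{eq:pairs}
\zeta_0v_0+\zeta_1v_1=\chi\quad\text{and}\quad
\gamma_j\leq v_j\leq1\ \text{ for }j=0,1.
\end{equation}
Consequently,
\[
V_j=\left[\max\left\{\gamma_j,\ 1-\frac{1-\chi}{\zeta_j}\right\},\
\min\left\{1,\ \gamma_j+\frac{\chi(1-\sigma)}{\zeta_j}\right\}\right].
\]
\end{proposition}

\begin{proof}
Necessity follows from the law of total probability and $y\leq x$. For
sufficiency, use \eqref{eq:coupling} with $x=\ind\{u\leq v_z\}$. Again $(y,z)$
has distribution $P$, $y\leq x$, and the prevalence is $\chi$.

To find $V_j$, let $k=1-j$ and substitute $v_k=(\chi-\zeta_jv_j)/\zeta_k$, as in
the method of bounds of \citet{dd}. The constraint $v_k\leq1$ becomes
$v_j\geq1-(1-\chi)/\zeta_j$. Since $\zeta_0\gamma_0+\zeta_1\gamma_1=\sigma\chi$,
the constraint $v_k\geq\gamma_k$ becomes
$v_j\leq\gamma_j+\chi(1-\sigma)/\zeta_j$.
\end{proof}

The positive predictive value ranges over $V_1$ and the negative predictive
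value over $1-V_0$. These are Propositions 2 and 3 of \citet{ziegler}. His four
cases record which entries attain the maximum and the minimum.

Proposition~\ref{prop:bounds} also settles the strict notion of \citet{sw},
which places $\chi$ in the interior of both intervals. This requires
$\gamma_0,\gamma_1<\chi$. Conversely, under these strict inequalities the pair
$(\chi+\varepsilon/\zeta_0,\ \chi-\varepsilon/\zeta_1)$ satisfies
\eqref{eq:pairs} for all small $\varepsilon$ of either sign. So strict dilation
occurs exactly when \eqref{eq:ziegler} is strict.

\section{Application}

Whenever a test is a dilation, the proof exhibits a population that fits the
data and in which the test is useless. Take the chest CT data of \citet{ai}, as
tabulated by \citet{ziegler}. There $\gamma\approx59.27\%$,
$\gamma_0\approx16.65\%$, and $\gamma_1\approx65.32\%$. By \eqref{eq:simple},
the scan is a dilation exactly when $\sigma\leq\gamma/\gamma_1\approx90.74\%$,
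which is the threshold he reports. Table~\ref{tab:ct} displays the distribution
\eqref{eq:coupling} for $\sigma=0.9$. Almost all of the gap in PCR yield between
the two rows is filled by missed infections among people with a negative scan,
and the share of healthy people is the same in both rows.

\begin{table}[ht]
\centering
\caption{An admissible distribution given the CT result (rounded)}
\label{tab:ct}
\begin{tabular}{@{}cccc@{}}
\toprule
 & $x=1,\ y=1$ & $x=1,\ y=0$ & $x=0,\ y=0$\\ \midrule
$z=j$ & $\gamma_j$ & $\chi-\gamma_j$ & $1-\chi$\\ \midrule
$z=0$ & $16.7\%$ & $49.2\%$ & $34.1\%$\\
$z=1$ & $65.3\%$ & $0.5\%$ & $34.1\%$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Extension}

\subsection{An established test with false positives}

The argument stays short in the setting of \citet{oz}. Replace
Assumption~\ref{a:fp} by a known specificity $Q(y=0\mid x=0)=\rho$. Keep the
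other assumptions and suppose $1-\rho<\gamma$, so that $\sigma+\rho>1$. The
prevalence is now the solution $\chi\in(0,1)$ of
$\gamma=\sigma\chi+(1-\rho)(1-\chi)$. A distribution with marginal $P$ is
admissible exactly when
\[
Q(x=1)=\chi\quad\text{and}\quad Q(x=0,y=1)=f:=(1-\chi)(1-\rho).
\]
Define $V_j$ as before, and write $a^+=\max\{a,0\}$.

\begin{proposition}[Imperfect specificity]\label{prop:general}
In this setting, each of the statements $\chi\in V_0$ and $\chi\in V_1$ is
equivalent to
\begin{equation}\label{eq:general}
\zeta_0(\gamma_0-\chi)^++\zeta_1(\gamma_1-\chi)^+\leq f .
\end{equation}
If \eqref{eq:general} holds and $\sigma+\rho<2$, then neither $V_0$ nor $V_1$ is
a singleton.
\end{proposition}

\begin{proof}
If one posterior equals $\chi$, then both do. Hence
$Q(x=0,y=1\mid z=j)\geq(\gamma_j-\chi)^+$, and averaging over $j$ gives
\eqref{eq:general}.

Conversely, under \eqref{eq:coupling} the probability of $\{x=0,y=1\}$ is the
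left side of \eqref{eq:general}, which is at most $f$. If $x$ is instead drawn
independently of $(y,z)$ with prevalence $\chi$, this probability is
$(1-\chi)\gamma>f$. Both distributions have marginal $P$ and posteriors
$(\chi,\chi)$. So do their mixtures, one of which has false-positive
probability $f$ and is therefore admissible.

For the last claim, note that under this mixture $x$ and $z$ are independent,
so all four cells of the $(x,z)$-table have positive probability. Suppose each
value of $y$ were confined to one row or one column. To cover four cells, these
would have to be the two rows or the two columns. Then $y$ would equal $x$,
$1-x$, $z$, or $1-z$, giving $\sigma+\rho\in\{0,1,2\}$, a contradiction. So,
conditional on some value of $y$, the $(x,z)$-table has positive row and column
sums. One of its two diagonals then has two positive entries. Subtract a small
$\varepsilon>0$ from these and add it to the other two entries. This preserves
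the distributions of $(x,y)$ and $(y,z)$, hence admissibility, and changes both
posteriors.
\end{proof}

For $\rho=1$ we have $f=0$, and \eqref{eq:general} reduces to
\eqref{eq:simple}.

\citet{oz} call a test \emph{dilation-inducing} if, for every prior
$\pi\in(0,1)$ and each result, the posteriors obtained from the admissible
likelihoods $Q(z\mid x)$ include $\pi$ and some other value. Bayes' rule leaves
$\pi$ unchanged exactly when $Q(z=j\mid x=1)=Q(z=j\mid x=0)$, a condition that
does not involve $\pi$. It therefore suffices to check $\pi=\chi$. For an
imperfect reference, \eqref{eq:general} thus characterizes their notion too,
with no assumption of full support.

\subsection{New tests with more than two results}

Return to Assumption~\ref{a:fp} and let $z$ take finitely many values, each with
positive probability. If $\chi\in V_j$, then $\gamma_j\leq\chi$ because
$y\leq x$. If $\gamma_j\leq\chi$ for every $j$, then \eqref{eq:coupling} is
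admissible and all its posteriors equal $\chi$. Hence the prior is a possible
posterior after every result if and only if $\sigma\leq\gamma/\max_j\gamma_j$.

\begin{thebibliography}{99}

\bibitem[Ai et~al.(2020)]{ai}
Ai, T., et al. (2020): ``Correlation of Chest CT and RT-PCR Testing for
Coronavirus Disease 2019 (COVID-19) in China: A Report of 1014 Cases,''
\emph{Radiology}, 296, E32--E40.

\bibitem[Duncan and Davis(1953)]{dd}
Duncan, O.~D. and B.~Davis (1953): ``An Alternative to Ecological
Correlation,'' \emph{American Sociological Review}, 18, 665--666.

\bibitem[Joe(1997)]{joe}
Joe, H. (1997): \emph{Multivariate Models and Dependence Concepts}, Chapman \&
Hall.

\bibitem[Lindvall(1992)]{lindvall}
Lindvall, T. (1992): \emph{Lectures on the Coupling Method}, Wiley.

\bibitem[Manski and Molinari(2021)]{mm}
Manski, C.~F. and F.~Molinari (2021): ``Estimating the COVID-19 Infection Rate:
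Anatomy of an Inference Problem,'' \emph{Journal of Econometrics}, 220,
181--192.

\bibitem[Obradovi\'c(2024)]{obradovic}
Obradovi\'c, F. (2024): ``Measuring Diagnostic Test Performance Using Imperfect
Reference Tests: A Partial Identification Approach,'' \emph{Journal of
Econometrics}, 244; arXiv:2204.00180.

\bibitem[Obradovi\'c and Ziegler(2026)]{oz}
Obradovi\'c, F. and G.~Ziegler (2026): ``Knowing Less After a Diagnostic Test:
Dilation in Clinical Decision-Making,'' arXiv:2611.20209.

\bibitem[Seidenfeld and Wasserman(1993)]{sw}
Seidenfeld, T. and L.~Wasserman (1993): ``Dilation for Sets of Probabilities,''
\emph{Annals of Statistics}, 21, 1139--1154.

\bibitem[Ziegler(2020)]{ziegler}
Ziegler, G. (2020): ``Binary Classification Tests, Imperfect Standards, and
Ambiguous Information,'' arXiv preprint, first posted December 2020.

\end{thebibliography}

\end{document}
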